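# Approaching the Entropy of a Non-Dyadic Source Requires an Average Decoding Delay of at Least $1+(1-\gamma)/\ln 2$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashimoto and Iwata proved that, for an i.i.d. source, no binary code with finitely many code tables and at most one bit of decoding delay is shorter on average than the Huffman code. Such codes can therefore approach the entropy only if the source is dyadic. This paper determines how far that conclusion extends when the delay is constrained on average. For every non-dyadic i.i.d. source on a finite alphabet, codes whose average codeword length tends to the entropy have, in the limit, an average delay of at least $1+(1-\gamma)/\ln 2=1.6099\ldots$ bits, where $\gamma$ is Euler's constant. In the same limit, at most a fraction $1/(2\ln 2)=0.7213\ldots$ of the symbols are decoded with at most one bit of delay. Both constants are best possible over all non-dyadic sources: they are approached by Zipf sources on large alphabets and by long block extensions of every non-dyadic, non-uniform source. Uniform non-dyadic sources need at least $2.2198\ldots$ bits.

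## 1 Introduction

An i.i.d. source emits symbols from a finite alphabet $\mathcal S$ with distribution $\mu$ and entropy $H$. An encoder replaces each symbol with a binary codeword, possibly empty, taken from one of finitely many code tables. A decoder reads the resulting bits one at a time. The *delay* of a symbol is the number of bits that the decoder must read beyond the end of its codeword to be certain of the source sequence up to that symbol.

Without delay, the Huffman code [1] is optimal. Its average codeword length equals $H$ exactly when $\mu$ is *dyadic*, that is, when every $\mu(s)$ is an integer power of $1/2$. AIFV codes [2] can do better with two bits of delay, and their generalizations [3, 4] use longer delays. Hashimoto and Iwata [5] showed that the Huffman code remains optimal if every symbol has delay at most one. They later showed that AIFV codes are optimal if every symbol has delay at most two [6].

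These results constrain the worst-case delay, and the theorem of [5] fails for the average delay. For example, let $\mathcal S=\{\mathrm a,\mathrm b\}$ and cut the source sequence into blocks of length $n$. The encoder is silent until a block ends. It then outputs $0$ if the block is $\mathrm{aa}\ldots\mathrm a$, and otherwise $1$ followed by $n$ bits spelling the block. As $\mu(\mathrm b)\to0$, the average delay tends to $1-1/n$ and the average codeword length tends to $1/n$, whereas the Huffman code has length $1$.

One consequence of [5] does survive: a non-dyadic source cannot be compressed arbitrarily close to its entropy with one bit of delay. We prove that this remains true for every average delay below

$$\delta_0:=1+\frac{1-\gamma}{\ln2}=1.6099\ldots,$$

and we construct codes showing that no larger constant has this property. For every $k$, we also find the best source-independent bound on the fraction of symbols with delay at most $k$.

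The closest earlier work on average delay gives upper bounds for arithmetic coding. Savari and Gallager [7] bounded the expected number of bits needed to decode a sequence, and Shayevitz, Zamir, and Feder [8] bounded the expected delay counted in source symbols. Shayevitz, Meron, Feder, and Zamir [9] proved lower bounds on redundancy for almost all sources, under a worst-case delay counted in source symbols. To our knowledge, the least average delay in code bits has not been studied.

Our lower bound builds on the counting argument of Knuth and Yao [10] for generating a random variable from fair bits. The constant $\delta_0-1/2$ appears in Lumbroso's analysis [11] of their generator for uniform distributions. Equidistribution of log-probabilities modulo one was used by Szpankowski [12] to study the redundancy of block codes.

Two further difficulties arise here. First, the output bits of a code are not fair, and their total deviation from fairness can grow linearly with time. Second, a code with small delay must be nearly optimal for the encoder and the decoder together, and for almost all prefixes of the source sequence at once.

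## 2 Preliminaries

We follow the notation of [5] where possible. Let $\mathcal C:=\{0,1\}$, let $\lambda$ be the empty sequence, and write $x\preceq y$ if $x$ is a prefix of $y$. The length of $x$ is $|x|$, and its prefix of length $t$ is $x^t$. The base of $\log$ is $2$.

The alphabet is $\mathcal S=\{s_1,\ldots,s_\sigma\}$ with $\sigma\ge2$. The probabilities $p_r:=\mu(s_r)$ are ordered so that $p_1\ge\cdots\ge p_\sigma>0$. The source sequence is $X=X_1X_2\ldots$, and $\mu(x):=\prod_t\mu(x_t)$. We put

$$\kappa=\kappa(\mu):=\max_{1\le r\le\sigma} r\,p_r\in(0,1].$$

This parameter is small when the probability mass is spread over many orders of magnitude. Appendix B lists the main notation.

### 2.1 Code-Tuple

**Definition 1** ([5]). A *code-tuple* $F$ consists of finitely many code tables $f_i:\mathcal S\to\mathcal C^*$ and maps $\tau_i$ from $\mathcal S$ to the set of table indices. Encoding from table $i$ is defined by $f_i^*(\lambda)=\lambda$ and $f_i^*(sx)=f_i(s)f^*_{\tau_i(s)}(x)$.

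1. $F$ is *extendable* if no $f_i^*$ is identically $\lambda$.
2. $F$ is *regular* if the Markov chain of table indices has a unique stationary distribution $\pi$. Its *average codeword length* is then $L(F):=\sum_i\pi_i\sum_s\mu(s)|f_i(s)|$.
3. A pair $(x,c)\in\mathcal S^*\times\mathcal C^*$ is *$f_i^*$-positive* if every $x'$ with $f_i^*(x)c\preceq f_i^*(x')$ satisfies $x\preceq x'$, and *$f_i^*$-negative* if no such $x'$ does. $F$ is *$k$-bit delay decodable* if, for every $i$, every pair with $|c|=k$ is $f_i^*$-positive or $f_i^*$-negative.

We call $F$ *admissible* if it is extendable, regular, and $k$-bit delay decodable for some $k$. No bound is imposed on $k$ or on the number of tables. Encoding starts from a designated table, whose encoding map we write as $f^*$.

### 2.2 Average Decoding Delay of Code-Tuple

Let $F$ be admissible. By extendability, the words $f^*(X^t)$ almost surely increase to an infinite bit sequence $B$. Put $\ell_t:=|f^*(X^t)|$ and $P(w):=\Pr(w\preceq B)$.

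**Definition 2.** A word $w\in\mathcal C^*$ *identifies* $x\in\mathcal S^*$ if $w\preceq f^*(x')$ implies $x\preceq x'$. Let $T_t$ be the least $j\ge\ell_t$ such that $B^j$ identifies $X^t$. The *delay* of the $t$-th symbol is $d_t:=T_t-\ell_t$. We define

$$D(F):=\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\,d_t,\qquad G_k(F):=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\Pr(d_t\le k).$$

Thus $d_t$ is the length of the shortest actual continuation $c$ for which $(X^t,c)$ is positive. If $F$ is $k$-bit delay decodable, then $d_t\le k$. Our proofs also apply if $D$ is defined with $\limsup$ or $G_k$ with $\liminf$.

We record three consequences of the definitions.

- If $w\preceq f^*(x)$, then $P(w)\ge\mu(x)$. If $w$ identifies $x$, then $w\preceq B$ implies $x\preceq X$, and so $P(w)\le\mu(x)$.
- We have $T_t\le j$ exactly when $B^j$ identifies some $x\in\mathcal S^t$ with $|f^*(x)|\le j$. Hence $T_t$ is a bounded stopping time for $B$, and $B^{T_t}$ determines $X^t$.
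- By regularity and the boundedness of $d_n$, both $\mathbb E\ell_n/n$ and $\mathbb ET_n/n$ tend to $L(F)$.

**Definition 3.** With $F$ ranging over admissible code-tuples, let

$$\delta(\mu):=\lim_{r\downarrow0}\ \inf_{L(F)\le H+r}D(F),\qquad g_k(\mu):=\lim_{r\downarrow0}\ \sup_{L(F)\le H+r}G_k(F).$$

So $\delta(\mu)$ is the least average delay at which the entropy can be approached. For dyadic $\mu$, the Huffman code gives $\delta(\mu)=0$ and $g_k(\mu)=1$.

### 2.3 The Constants

For $k\ge0$, let $\psi_k$ be the function of period $1$ with

$$\psi_k(\log a)=\frac{\lfloor2^ka\rfloor}{2^ka}\qquad(1/2<a\le1).$$

Put $\rho_0:=0$ and $\rho_k:=\frac1{\ln2}\sum_{i=2^{k-1}+1}^{2^k}\frac1i$ for $k\ge1$. For example, $\rho_1=0.7213\ldots$, $\rho_2=0.8415\ldots$, and $\rho_3=0.9154\ldots$.

**Lemma 1.** The following statements hold.

(i) $\lfloor2^ka\rfloor/(2^ka)\le\psi_k(\log a)$ for $0<a\le1$.

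(ii) $\int_0^1\psi_k=\rho_k$.

(iii) $\sum_{k\ge0}(1-\rho_k)=\delta_0$.

*Proof of Lemma 1:* Statement (i) follows by repeated use of $2\lfloor y\rfloor\le\lfloor2y\rfloor$.

For (ii), the integral equals $\frac1{\ln2}\int_{2^{k-1}}^{2^k}\lfloor y\rfloor y^{-2}\,dy$. This vanishes for $k=0$. For $k\ge1$, use $\int_i^{i+1}iy^{-2}\,dy=1/(i+1)$.

For (iii), we have $\sum_{k=0}^K(1-\rho_k)=K+1-\frac1{\ln2}\sum_{i=2}^{2^K}\frac1i$, and $\sum_{i=2}^{2^K}\frac1i=K\ln2+\gamma-1+o(1)$. $\square$

## 3 The Average Delay Needed to Approach the Entropy

This section proves the following results.

**Theorem 1.** For every non-dyadic $\mu$,

$$\delta_0\le\delta(\mu)\le\min\Big\{\delta_0+10\kappa\log\frac{34}{\kappa},\ \ 1+\frac2{\ln2}\Big\}.$$

**Theorem 2.** For every non-dyadic $\mu$ and every integer $k\ge0$,

$$(1-10\kappa)\rho_k\le g_k(\mu)\le\rho_k.$$

**Corollary 1.** Over all non-dyadic sources on finite alphabets, $\inf\delta(\mu)=\delta_0$ and $\sup g_k(\mu)=\rho_k$. These values are the limits of $\delta$ and $g_k$ along each of the following families:

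(i) the Zipf sources $p_r\propto1/r$, as $\sigma\to\infty$;

(ii) the extensions $\mu^{\otimes m}$ of any non-dyadic, non-uniform $\mu$, as $m\to\infty$, where a block of length $m$ counts as one symbol.

Non-uniformity is necessary in (ii), by the next theorem.

**Theorem 3.** If $\mu$ is uniform and $\sigma$ is not a power of two, then $\delta(\mu)\ge2\delta_0-1=2.2198\ldots$.

The proof is organized as follows.

1. Subsection 3.1 shows that $\log\mu(X^t)$ is equidistributed modulo one, and that a code with small redundancy outputs almost fair bits in most windows of fixed length.
2. Subsection 3.2 applies the Knuth–Yao count inside these windows to obtain $g_k(\mu)\le\rho_k$.
3. Subsection 3.3 turns nested partitions of an interval into admissible code-tuples.
4. Subsection 3.4 constructs partitions in which most of the probability lies in parts that meet the Knuth–Yao count exactly.
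5. Subsections 3.5 and 3.6 complete the proofs.

### 3.1 Equidistribution and Flat Words

**Lemma 2.** Let $\mu$ be non-dyadic. Then $\log\mu(s)$ is irrational for some $s$. Moreover, for every Riemann integrable $h:\mathbb R\to\mathbb R$ of period $1$,

$$\omega_q(h):=\mathbb E\sup_{u\in\mathbb R}\Big|\frac1q\sum_{t=1}^qh\big(u+\log\mu(X^t)\big)-\int_0^1h\Big|\longrightarrow0\qquad(q\to\infty).$$

The proof is in Appendix A. Because the supremum is inside the expectation, we may later use shifts $u$ that depend on the source sequence.

**Definition 4.** Fix an integer $m\ge1$ and $0<\eta<1/2$. A word $v$ with $P(v)>0$ is *flat* if

$$2^{-|u|-\eta}\le P(vu)/P(v)\le2^{-|u|+\eta}\qquad\text{for all }u\in\mathcal C^*\text{ with }|u|\le2m.$$

Let $V_n:=\{B^j: m\mid j,\ 0\le j\le T_n\}$, and let $N_n$ be the number of words in $V_n$ that are not flat.

**Lemma 3.** There is a constant $C(m,\eta)$ such that every admissible $F$ satisfies

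$$\limsup_{n\to\infty}\mathbb EN_n/n\le C(m,\eta)\,(L(F)-H).$$

*Proof of Lemma 3:* Let $z_i\in[0,1]$ be one minus the entropy of the conditional distribution of $B_{i+1}$ given the observed value of $B^i$. The chain rule gives

$$\mathbb E\sum_{0\le i<T_n}z_i=\mathbb ET_n-H(B^{T_n})\le\mathbb ET_n-nH,$$

where the inequality holds because $B^{T_n}$ determines $X^n$.

Similarly, $\mathbb E[\sum_{i=j}^{j+2m-1}z_i\mid B^j=v]$ equals $2m$ minus the entropy of the next $2m$ bits given $B^j=v$. If $v$ is not flat, the distribution of these bits lies outside a fixed neighborhood of the uniform distribution. By compactness, this conditional expectation is then at least some $\zeta=\zeta(m,\eta)>0$.

The event $j\le T_n$ is determined by $B^j$. We sum over the multiples $j$ of $m$ with $j\le T_n$. Each $z_i$ is counted at most twice, and only indices $i<T_n+2m$ occur. Hence

$$\zeta\,\mathbb EN_n\le2(\mathbb ET_n-nH+2m).$$

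The lemma follows with $C(m,\eta)=2/\zeta$. $\square$

### 3.2 At Most a Fraction $\rho_k$ of the Symbols Have Delay at Most $k$

Fix $k\le m$. Let $v_t$ be the prefix of $f^*(X^t)$ of length $m\lfloor\ell_t/m\rfloor$. It is a function of $X^t$, and $v_t\in V_n$ for $t\le n$. Put $Y_t:=\Pr(d_t\le k\mid X^t)$ and

$$h(u):=4^\eta\psi_k(u)+\mathbf 1\{u\in(0,2\eta]+\mathbb Z\}.$$

By Lemma 1 (ii), $\int_0^1h=4^\eta\rho_k+2\eta$.

**Lemma 4.** If $v_t$ is flat, then $Y_t\le h\big(\eta-\log P(v_t)+\log\mu(X^t)\big)$.

*Proof of Lemma 4:* Condition on $X^t=x$, and write $w:=f^*(x)$ and $v:=v_t$. Put

$$a:=2^{|w|-|v|+\eta}\,\mu(x)/P(v).$$

Since $h$ has period $1$, the claim is that $Y_t\le h(\log a)$.

Flatness and $\mu(x)\le P(w)$ give $a\le4^\eta$. If $a>1$, then $h(\log a)\ge1$ and we are done. Assume $a\le1$. For every $c\in\mathcal C^k$, flatness gives

$$\frac1{2^ka}\le\frac{P(wc)}{\mu(x)}\le\frac{4^\eta}{2^ka}.$$

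Now $Y_t$ is the sum of $P(wc)/\mu(x)$ over those $c\in\mathcal C^k$ for which $wc$ identifies $x$. Since $Y_t\le1$, there are at most $\lfloor2^ka\rfloor$ such $c$. Thus $Y_t\le4^\eta\lfloor2^ka\rfloor/(2^ka)$, and Lemma 1 (i) completes the proof. $\square$

**Lemma 5.** For non-dyadic $\mu$ and every $k\ge0$, we have $g_k(\mu)\le\rho_k$.

*Proof of Lemma 5:* Write $\sum_{t\le n}\Pr(d_t\le k)=\Sigma_1+\Sigma_2$, where

$$\Sigma_1:=\mathbb E\sum_{t\le n}Y_t\mathbf 1\{v_t\text{ is flat}\},\qquad\Sigma_2:=\sum_{t\le n}\Pr(d_t\le k,\ v_t\text{ is not flat}).$$

To bound $\Sigma_1$, divide $1,\ldots,n$ into groups of $q$ consecutive indices, leaving fewer than $q$ indices over. The word $v_t$ is non-constant on at most $\ell_n/m$ groups, and each of these contributes at most $q$. By Lemma 4 and $h\ge0$, any other group contributes at most

$$\sup_u\sum_{t\in\text{group}}h(u+\log\mu(X^t)).$$

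This supremum is non-negative and has the same distribution for every group. Its mean is at most $q(\int_0^1h+\omega_q(h))$. Therefore

$$\Sigma_1\le n\big(4^\eta\rho_k+2\eta+\omega_q(h)\big)+q\,\mathbb E\ell_n/m+q.\tag{1}$$

To bound $\Sigma_2$, fix a word $v$ whose length $j$ is a multiple of $m$. Let $Z_v$ count the indices $t\le n$ with $v_t=v$ and $d_t\le k$. Suppose that $Z_v\ge1$, and let $t$ and $t'$ be the first and last of these indices. Then $v\preceq f^*(X^t)$, and $B^{j+2m}$ identifies $X^{t'}$. Hence

$$P(B^{j+2m})\le\mu(X^{t'})\le p_1^{Z_v-1}\mu(X^t)\le p_1^{Z_v-1}P(v).$$

Consequently,

$$Z_v\le\mathbf 1\{v\in V_n\}\Big(1+\frac{\log\big(P(v)/P(B^{j+2m})\big)}{\log(1/p_1)}\Big).$$

The event $v\in V_n$ is determined by $B^j$. Given $B^j=v$, the mean of the numerator is the entropy of $2m$ bits, which is at most $2m$. Summing over the non-flat $v$ yields

$$\Sigma_2\le\Big(1+\frac{2m}{\log(1/p_1)}\Big)\mathbb EN_n.\tag{2}$$

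By (1), (2), and Lemma 3, every admissible $F$ with $L(F)\le H+r$ satisfies

$$G_k(F)\le4^\eta\rho_k+2\eta+\omega_q(h)+\frac{q(H+r)}m+\Big(1+\frac{2m}{\log(1/p_1)}\Big)C(m,\eta)\,r.$$

Let $r\to0$, $m\to\infty$, $q\to\infty$, and $\eta\to0$, in this order. The third limit uses Lemma 2. $\square$

### 3.3 From Nested Partitions to Code-Tuples

For $w\in\mathcal C^*$, the *cell* $[w]$ is the interval $[0.w,\ 0.w+2^{-|w|})$, and its *depth* is $|w|$. A *region* is a non-empty union of at most two intervals of the form $[u,u')\subseteq[0,1)$. We write $\|A\|$ for the measure of $A$.

**Definition 5.** For a region $A$, let $w(A)$ be the longest word with $A\subseteq[w(A)]$, and put $\ell(A):=|w(A)|$. For $u\in A$, let $T(A,u)$ be the least depth of a cell that contains $u$ and lies in $A$. With $U$ uniform on $A$, the *delay* and the *slack* of $A$ are

$$\Delta(A):=T(A,U)-\ell(A),\qquad\operatorname{sl}(A):=\log\frac{2^{-\ell(A)}}{\|A\|}\ge0.$$

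If $T(A,u)>j$, then the cell of depth $j$ containing $u$ has an endpoint of $A$ in its interior. Hence $\Pr(T(A,U)>j)\le4\cdot2^{-j}/\|A\|$. Since $\sum_{j\ge0}\min\{1,y2^{-j}\}\le\log y+2$ for $y\ge1$, we obtain

$$\mathbb E\,T(A,U)\le\log\frac1{\|A\|}+4,\qquad\mathbb E\,\Delta(A)\le\operatorname{sl}(A)+4.\tag{3}$$

Estimates of this kind are standard for the interval algorithm of Han and Hoshi [13].

**Definition 6.** A *partition system* is a family of regions $(A(x))_{x\in\mathcal S^*}$ with $\|A(\lambda)\|\ge1/4$, in which each $A(x)$ is the disjoint union of the regions $A(xs)$, $s\in\mathcal S$, and $\|A(xs)\|=\mu(s)\|A(x)\|$.

For a random partition system independent of $X$, put $\Delta_t:=\Delta(A(X^t))$. Expectations of $\Delta_t$ are taken over the system, the source, and the uniform point.

Partition systems are a special form of the generalized interval mappings of [9].

**Lemma 6.** Let $\varphi\ge0$ be non-decreasing. Suppose that a random partition system satisfies $\mathbb E\varphi(\Delta_t)\le\beta<\infty$ for all $t\ge1$. Then for every $n\ge1$ there is an admissible $F$ with

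$$L(F)\le H+\frac\beta{\sqrt n}+\frac6n,\qquad\limsup_{N\to\infty}\frac1N\sum_{t\le N}\mathbb E\varphi(d_t)\le\beta+\frac6{\sqrt n}.$$

*Proof of Lemma 6:* (Choice of codewords) Draw the system, and for each $x\in\mathcal S^n$ draw $u(x)$ uniformly from $A(x)$. Let $c(x)$ be the shortest word with $u(x)\in[c(x)]\subseteq A(x)$, which exists almost surely. Put

$$\Phi:=\frac1n\sum_{x\in\mathcal S^n}\mu(x)\sum_{t=1}^n\varphi\big(T(A(x^t),u(x))-\ell(A(x^t))\big),\qquad R:=\sum_{x\in\mathcal S^n}\mu(x)|c(x)|-nH.$$

The words $c(x)$ form a prefix-free set, so $R\ge0$. By (3) and $\|A(\lambda)\|\ge1/4$, we have $\mathbb ER\le6$. Given the system and $X^t$, the point $u(X^n)$ is uniform on $A(X^t)$, so $\mathbb E\Phi\le\beta$. We may therefore fix an outcome with

$$\Phi+R/\sqrt n\le\beta+6/\sqrt n.\tag{4}$$

(The code-tuple) Define $e(\lambda):=\lambda$, $e(x):=w(A(x))$ for $1\le|x|<n$, and $e(x):=c(x)$ for $|x|=n$. Then $e(x)\preceq e(xs)$.

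The tables of $F$ are indexed by the sequences $x$ with $|x|<n$, and encoding starts from table $\lambda$. Define $f_x(s)$ by $e(x)f_x(s)=e(xs)$. Let $\tau_x(s):=xs$ if $|xs|<n$, and $\tau_x(s):=\lambda$ otherwise. Thus $F$ encodes each block $x\in\mathcal S^n$ as $c(x)\ne\lambda$. It is extendable, its Markov chain is irreducible, and $L(F)=H+R/n$.

(Identification) We claim that if $y$ is a concatenation of blocks, $1\le|x|\le n$, and $[w]\subseteq A(x)$, then $f^*(y)w$ identifies $yx$.

First let $y=\lambda$, and suppose that $w\preceq f^*(x')$.

- If $|x'|\ge n$, let $z$ be the first block of $x'$. The cells $[w]$ and $[c(z)]$ intersect, so $A(x)$ meets $A(z)$. Hence $x\preceq z\preceq x'$.
- If $|x'|<n$, then $A(x')\subseteq[e(x')]\subseteq[w]\subseteq A(x)$. So one of $x,x'$ is a prefix of the other, and comparing measures gives $x\preceq x'$.

For general $y$, apply this case to the first block of $y$ and its codeword, delete both, and repeat. This proves the claim. In particular, $f^*(y)$ identifies $y$.

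(Decodability) Let $k:=\max_x|c(x)|$. Take a table $z$ and a pair $(x,b)$ with $|b|=k$ that is not $f_z^*$-negative. Then $f^*(zx)b\preceq f^*(zx'')$ for some $x''\succeq x$, which we may lengthen freely. Let $y$ be the shortest concatenation of blocks with $zx\preceq y\preceq zx''$.

Since $|f^*(y)|\le|f^*(zx)|+k$, we have $f^*(y)\preceq f^*(zx)b$. Hence $f^*(zx)b$ identifies $zx$, and $(x,b)$ is $f_z^*$-positive. So $F$ is $k$-bit delay decodable, and therefore admissible.

(Delay) Let the current block be $x$, and let $t<n$. The shortest $w$ with $u(x)\in[w]\subseteq A(x^t)$ satisfies $e(x^t)\preceq w\preceq c(x)$. By the claim, the $t$-th symbol of the block has delay at most $T(A(x^t),u(x))-\ell(A(x^t))$. The last symbol has delay $0$. Thus the average of $\mathbb E\varphi(d_t)$ over each block is at most $\Phi$. Both assertions now follow from (4). $\square$

### 3.4 Two Partition Systems

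The first system is ordinary arithmetic coding, started from a random interval.

**Lemma 7.** For every $\mu$, some random partition system satisfies $\mathbb E\Delta_t\le1+2/\ln2$ for all $t\ge1$.

*Proof of Lemma 7:* Take $\theta$ uniform on $[0,1/2)$ and, independently, $\log a$ uniform on $(-2,-1]$. Put $A(\lambda):=[\theta,\theta+a)$, and split every interval from left to right in the order $s_1,\ldots,s_\sigma$.

Condition on $a$ and $X^t$. Then $A:=A(X^t)$ is an interval of length $b=a\mu(X^t)$, and each endpoint is uniform modulo $2^{-j}$ for every $j\ge1$. We have

$$\Delta(A)\le1+\#\{j\ge1:\ell(A)<j<T(A,U)\}.$$

If $2^jb\le1$, then $\Pr(\ell(A)<j)=2^jb$. If $2^jb>1$, then each end of $A$ has a piece of mean length $2^{-j-1}$ outside the complete cells of depth $j$, so $\Pr(T(A,U)>j)=1/(2^jb)$.

Finally, $\log b$ is uniform modulo one. Therefore

$$\mathbb E\Delta_t\le1+\mathbb E\sum_{j\in\mathbb Z}2^{-|j+\log b|}=1+\int_{-\infty}^\infty2^{-|u|}\,du=1+\frac2{\ln2}.\qquad\square$$

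The second system places most regions in the best possible position.

**Definition 7.** An interval $[\xi,\xi+b)$ is *aligned* if $\xi$ is a multiple of the power of two $y$ with $b\le y<2b$.

The smallest cell containing such an interval $A$ is $[\xi,\xi+y)$, and $A$ contains exactly $\lfloor2^kb/y\rfloor$ cells of length $2^{-k}y$. Hence

$$\operatorname{sl}(A)<1,\qquad\Pr(\Delta(A)\le k)=\psi_k(\log\|A\|)\quad(k\ge0).\tag{5}$$

**Example 1.** The aligned interval $[0,3/4)$ has delay $1$ or $2$, with probabilities $2/3$ and $1/3$. The interval $[1/8,7/8)$ has the same length, but its delay is $2$ or $3$, with the same probabilities.

Let $M+1$ be the least $r$ with $\sum_{i\ge r}p_i<5(r+1)p_r$. It exists because $r=\sigma$ satisfies this inequality. Put $\varepsilon:=\sum_{r>M}p_r$. Since $5(r+1)p_r\le10\,rp_r$, we have $0<\varepsilon<10\kappa$.

**Lemma 8.** Every region $A$ can be partitioned into regions $A_1,\ldots,A_\sigma$ with $\|A_r\|=p_r\|A\|$ such that $A_1,\ldots,A_M$ are aligned and

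$$\sum_{r>M}p_r\operatorname{sl}(A_r)\le\varepsilon\Big(\operatorname{sl}(A)+\log\frac4\varepsilon\Big).\tag{6}$$

*Proof of Lemma 8:* Rescaling $[w(A)]$ to $[0,1)$ preserves alignment and slack, so we may assume that $\ell(A)=0$. Put $a:=\|A\|$, $b_r:=ap_r$, and $b:=b_{M+1}$. Then $\operatorname{sl}(A)=\log(1/a)$.

(The aligned parts) We place $A_1,\ldots,A_M$ in this order. Before step $r$, the unused part of $A$ has at most $r+1$ components. By the choice of $M$, its measure is at least $5(r+1)b_r$. Take the leftmost component $[u,u')$ of length at least $5b_r$.

Let $y$ be the power of two with $b_r\le y<2b_r$, and let $\xi$ be the least multiple of $y$ with $\xi\ge u+b$. Since $b\le b_r$, we have $\xi+b_r+b<u+5b_r\le u'$. Put $A_r:=[\xi,\xi+b_r)$. This interval is aligned, and it splits the component into two pieces, each of length at least $b$.

(The other parts) After step $M$, fill the unused set from left to right with $A_{M+1},\ldots,A_\sigma$. A component of the unused set that is shorter than $b$ must be an untouched component of $A$. As $A$ has at most two components, it is the first or the last one.

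A part meeting three components would therefore properly contain a component of length at least $b$, and would have measure greater than $b$. This is impossible, so every $A_r$ is a region.

(The slack) We use the number $\nu(z)$ of ones in the finite binary expansion of $z$, as in the amortized analysis of a binary counter. Let $0\le z<z'<1$ be dyadic rationals, and let the last one of $z'$ be at position $j$. We claim that

$$-\log(z'-z)\le j+1+\nu(z)-\nu(z').\tag{7}$$

Let $i$ be the first position where $z$ and $z'$ differ, and suppose that $z$ has $e$ ones after position $i$. Then

$$z'-z\ge2^{-i}-(2^{-i-1}+\cdots+2^{-i-e})=2^{-i-e},\qquad\nu(z')-\nu(z)\le1+(j-i)-e.$$

Together these give (7).

For $r>M$, let $z_r$ be the midpoint of $[w(A_r)]$, and put $z_M:=0$. The region $A_r$ meets both halves of this cell, so $\inf A_r<z_r<\sup A_r$. Thus the differences $y_r:=z_r-z_{r-1}$ are positive and have sum at most $1$. The last one of $z_r$ is at position $\ell(A_r)+1$, so (7) yields

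$$\operatorname{sl}(A_r)=-\ell(A_r)-\log(ap_r)\le\log\frac{4y_r}{ap_r}+\nu(z_{r-1})-\nu(z_r).$$

Multiply by $p_r$ and sum over $r>M$. With $p_{\sigma+1}:=0$, the terms containing $\nu$ add up to $\sum_{r>M}(p_{r+1}-p_r)\nu(z_r)\le0$. By Jensen's inequality, the remaining terms add up to at most $\varepsilon\log\frac4{a\varepsilon}$. This is (6). $\square$

**Lemma 9.** For every $\mu$, some random partition system has the following properties for all $t\ge1$.

(i) $\Pr(\Delta_t\le k)\ge(1-10\kappa)\rho_k$ for every $k\ge0$.

(ii) If $\kappa\le1/20$, then $\mathbb E\Delta_t\le\delta_0+10\kappa\log(34/\kappa)$.

*Proof of Lemma 9:* Take $\log a$ uniform on $(-1,0]$, put $A(\lambda):=[0,a)$, and apply Lemma 8 recursively, assigning $A_r$ to $s_r$.

Let $E_t$ be the event $X_t\in\{s_1,\ldots,s_M\}$. It has probability $1-\varepsilon$, and on it $A(X^t)$ is aligned. Given $X^t$, the number $\log\|A(X^t)\|=\log a+\log\mu(X^t)$ is uniform modulo one. By (5) and Lemma 1,

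$$\Pr(\Delta_t\le k,\ E_t)=(1-\varepsilon)\rho_k,\qquad\mathbb E[\Delta_t\mathbf 1_{E_t}]=(1-\varepsilon)\delta_0.$$

The first identity proves (i).

For (ii), we have $\varepsilon\le1/2$. Put $S_t:=\mathbb E\operatorname{sl}(A(X^t))$, so that $S_0\le1$. If $S_{t-1}\le4$, then (5) and (6) give

$$S_t\le(1-\varepsilon)+\varepsilon\Big(4+\log\frac4\varepsilon\Big)\le4,$$

because the middle expression increases on $(0,1/2]$ and equals $4$ at $1/2$. So $S_t\le4$ for all $t$.

Applying (3) and (6) on the complement of $E_t$, we obtain

$$\mathbb E\Delta_t\le(1-\varepsilon)\delta_0+\varepsilon\Big(8+\log\frac4\varepsilon\Big)\le\delta_0+\varepsilon\log\frac{340}\varepsilon,$$

where the second inequality uses $2^{10-\delta_0}<340$. The last expression increases on $(0,1]$, and $\varepsilon<10\kappa\le1/2$. This proves (ii). $\square$

### 3.5 Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1:* Since $\mathbb Ed_t=\sum_{k\ge0}\Pr(d_t>k)$, we have $D(F)\ge\sum_{k=0}^K(1-G_k(F))$ for every $K$. Lemma 5 gives $\delta(\mu)\ge\sum_{k=0}^K(1-\rho_k)$. Letting $K\to\infty$ and using Lemma 1 (iii), we obtain $\delta(\mu)\ge\delta_0$.

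For the upper bounds, apply Lemma 6 with $\varphi(d)=d$ and $n\to\infty$. Lemma 7 gives $\delta(\mu)\le1+2/\ln2$. If $\kappa\le1/20$, Lemma 9 (ii) gives the other bound. If $\kappa>1/20$, that bound exceeds $\delta_0+\frac12\log34>4>1+2/\ln2$, so it holds as well. $\square$

*Proof of Theorem 2:* The upper bound is Lemma 5. For the lower bound, apply Lemma 6 with $\varphi(d)=\mathbf 1\{d>k\}$ to the system of Lemma 9, and let $n\to\infty$. $\square$

*Proof of Corollary 1:* By Theorems 1 and 2, it suffices to show that each family is non-dyadic and has $\kappa\to0$.

A Zipf source with $\sigma\ge3$ is non-dyadic because $p_1/p_3=3$. It has $\kappa=1/\sum_{r\le\sigma}r^{-1}\to0$.

In (ii), some $\log\mu(s)$ is irrational by Lemma 2, so every $\mu^{\otimes m}$ is non-dyadic. Let $p$ be the $r$-th largest probability of $\mu^{\otimes m}$. Then

$$rp\le\sum_{x\in\mathcal S^m:\ \mu(x)\ge p}p\le\sum_{j\ge0}2^{-j}\Pr\big(2^jp\le\mu(X^m)<2^{j+1}p\big).$$

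Since $\mu$ is not uniform, $\log\mu(X_1)$ has positive variance. By the Berry–Esseen theorem, $\log\mu(X^m)$ falls in an interval of length one with probability $O(m^{-1/2})$, uniformly over all such intervals. Hence $\kappa(\mu^{\otimes m})=O(m^{-1/2})$. $\square$

### 3.6 Proof of Theorem 3

For a uniform source, there are no small regions to fill the space left by large ones. A second rounding loss therefore appears, on the encoder's side.

*Proof of Theorem 3:* Here $H=\log\sigma$, and every $x\in\mathcal S^t$ has probability $\sigma^{-t}$. Fix an integer $K\ge1$, a small $\eta>0$, and $m>2K$. Let $F$ be admissible, and let $v$ be a flat word whose length $j$ is a multiple of $m$. We write $\Pr_v$ and $\mathbb E_v$ for probability and expectation given $v\preceq B$.

Say that $t$ *belongs to* $v$ if $2K\le tH+\log P(v)<m$. In that case we can write

$$\sigma^{-t}=P(v)\,2^{-J}a,\qquad1/2<a\le1,$$

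with an integer $J$ satisfying $2K\le J<m$. For $0\le i<K$, consider the events

$$\mathcal A_i:=\{\ell_t\ge j+J-i\},\qquad\mathcal B_i:=\{\ell_t\ge j,\ T_t\le j+J+i\}.$$

For each $u\in\mathcal C^{J-i}$, the number of $x\in\mathcal S^t$ with $vu\preceq f^*(x)$ is at most $\lfloor P(vu)\sigma^t\rfloor\le\lfloor2^{i+\eta}/a\rfloor$. Summing over $u$ gives

$$\Pr\nolimits_v(\mathcal A_i)\le\frac{\lfloor2^{i+\eta}/a\rfloor}{2^i/a}.\tag{8}$$

For each $u\in\mathcal C^{J+i}$, the ratio $P(vu)/\sigma^{-t}$ lies between $2^{-\eta}/(2^ia)$ and $2^\eta/(2^ia)$. So a given $x\in\mathcal S^t$ is identified by at most $\lfloor2^{i+\eta}a\rfloor$ of these words $vu$. The sequences $x$ with $v\preceq f^*(x)$ have total probability at most $P(v)$. Hence

$$\Pr\nolimits_v(\mathcal B_i)\le2^\eta\,\frac{\lfloor2^{i+\eta}a\rfloor}{2^ia}.\tag{9}$$

Suppose that $2^{\eta-1}<a<2^{-\eta}$ and $v\preceq B$. Flatness gives $P(B^{j+J+1})<\sigma^{-t}<P(B^{j+J})$, and therefore $\ell_t\le j+J<T_t$. It follows that

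$$d_t\ge\sum_{i<K}(1-\mathbf 1_{\mathcal A_i})+\sum_{i<K}(1-\mathbf 1_{\mathcal B_i}).\tag{10}$$

Indeed, if $\ell_t\ge j$, the two sums are at most $j+J-\ell_t$ and $T_t-j-J$, respectively. If $\ell_t<j$, then $d_t>J\ge2K$.

Define a function $\tilde h$ of period $1$ by

$$\tilde h(\log a):=\sum_{i<K}\Big(2-\frac{\lfloor2^{i+\eta}/a\rfloor}{2^i/a}-2^\eta\frac{\lfloor2^{i+\eta}a\rfloor}{2^ia}\Big)\qquad(2^{\eta-1}<a<2^{-\eta}),$$

and $\tilde h(\log a):=0$ for the other $a\in(1/2,1]$. By (8)–(10), every $t$ belonging to $v$ satisfies

$$\mathbb E_vd_t\ge\tilde h(-tH-\log P(v)).$$

Put $I:=\int_0^1\tilde h$. Dominated convergence and Lemma 1 (ii), with the substitution $a\mapsto1/(2a)$ in the first fraction, give

$$\lim_{\eta\to0}I=\sum_{i<K}(2-\rho_{i+1}-\rho_i).\tag{11}$$

In particular, we may assume that $I>\eta$.

The indices belonging to $v$ are consecutive, and there are at least $(m-2K)/H-1$ of them. Since $\log\mu(X^t)=-tH$, Lemma 2 lets us fix $m$, independently of $F$ and $v$, so that

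$$\sum_{t\text{ belongs to }v}\mathbb E_vd_t\ge\frac mH(I-\eta).\tag{12}$$

Let $W_n$ be the set of flat words $v$ whose length is a multiple of $m$ and which satisfy $P(v)\ge\sigma^{-n}$. We use three facts.

- An index belonging to a word of $W_n$ lies between $1$ and $n+m$.
- No index belongs to two words $v,v'\in W_n$ with $v$ a proper prefix of $v'$, because $\log P(v')\le\log P(v)-m+\eta$.
- Every prefix $v$ of $f^*(X^n)$ has $P(v)\ge\sigma^{-n}$. Hence $\sum_{v\in W_n}P(v)\ge\mathbb E\ell_n/m-\mathbb EN_n$.

Together with (12), they give

$$\sum_{t\le n+m}\mathbb Ed_t\ge\sum_{v\in W_n}P(v)\sum_{t\text{ belongs to }v}\mathbb E_vd_t\ge\frac{\mathbb E\ell_n-m\,\mathbb EN_n}H\,(I-\eta).$$

By Lemma 3,

$$D(F)\ge\frac{L(F)-m\,C(m,\eta)(L(F)-H)}H\,(I-\eta).$$

Letting $L(F)\to H$ shows that $\delta(\mu)\ge I-\eta$. Now let $\eta\to0$ and then $K\to\infty$. By (11), Lemma 1 (iii), and $\rho_0=0$, the limit is $(\delta_0-1)+\delta_0$. $\square$

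## 4 Conclusion

For i.i.d. sources on finite alphabets, the least average delay at which code-tuples can approach the entropy has a gap. It is $0$ for dyadic sources and at least $1+(1-\gamma)/\ln2$ bits for all others, and this constant cannot be increased. The bounds $\rho_k$ on the fraction of symbols with delay at most $k$ are best possible in the same sense.

We have not determined $\delta(\mu)$ exactly for any single non-dyadic source. Its supremum over all sources also remains open. By Theorems 1 and 3, that supremum lies between $2.2198\ldots$ and $3.8853\ldots$.

## Appendix A: Proof of Lemma 2

Suppose that every $\log\mu(s)$ is rational, with common denominator $b$. Then $\mu(s)=2^{e_s}\xi^{j_s}$, where $\xi:=2^{1/b}$, $e_s\in\mathbb Z$, and $j_s\in\{0,\ldots,b-1\}$. By Eisenstein's criterion, $1,\xi,\ldots,\xi^{b-1}$ are linearly independent over $\mathbb Q$. All coefficients in $\sum_s2^{e_s}\xi^{j_s}=1$ are positive, so every $j_s$ is $0$. Thus $\mu$ is dyadic, a contradiction.

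The second assertion follows Weyl's argument. Let $h(u)=\exp(2\pi\mathrm i\,ju)$ with an integer $j\ne0$, and put $z:=\mathbb E\,h(\log\mu(X_1))$. By the first assertion, $z\ne1$. The modulus of $\sum_{t\le q}h(u+\log\mu(X^t))$ does not depend on $u$, and its second moment is

$$q+2\operatorname{Re}\sum_{1\le t<t'\le q}z^{t'-t}\le q+\frac{4q}{|1-z|}.$$

Hence $\omega_q(h)\to0$. By the triangle inequality, the same holds for every trigonometric polynomial.

For a real Riemann integrable $h$ and $\epsilon>0$, choose real trigonometric polynomials $h_-\le h\le h_+$ with $\int_0^1(h_+-h_-)\le\epsilon$. Then $\omega_q(h)\le\epsilon+\omega_q(h_-)+\omega_q(h_+)$. Let $q\to\infty$ and then $\epsilon\to0$. $\square$

## Appendix B: List of Notations

| Notation | Meaning | Defined in |
|---|---|---|
| $\delta_0$ | $1+(1-\gamma)/\ln2$ | Section 1 |
| $p_r$, $\kappa$ | ordered probabilities, $\max_r rp_r$ | Section 2 |
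| $L(F)$ | average codeword length | Definition 1 |
| $B$, $P(w)$, $\ell_t$ | code bit sequence, $\Pr(w\preceq B)$, number of bits output for $X^t$ | Subsection 2.2 |
| $T_t$, $d_t$ | number of bits read to identify $X^t$, delay | Definition 2 |
| $D(F)$, $G_k(F)$ | average delay, fraction of symbols with delay at most $k$ | Definition 2 |
| $\delta(\mu)$, $g_k(\mu)$ | their optimal values as $L(F)\to H$ | Definition 3 |
| $\psi_k$, $\rho_k$ | rounding function and its mean | Subsection 2.3 |
| $V_n$, $N_n$ | prefixes of $B$ at multiples of $m$ up to $T_n$, number of non-flat ones | Definition 4 |
| $\Delta(A)$, $\operatorname{sl}(A)$ | delay and slack of a region | Definition 5 |
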